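# Countable Transportation Games with Finite or Infinite Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study transportation problems with countably many suppliers and countably many demanders. Supplies and demands are positive reals (integers if the good is indivisible), unit profits are nonnegative reals, and the total profit may be infinite. A dual solution is called optimal if transportation plans can make its total violation of complementary slackness arbitrarily small. For problems of finite value this is ordinary dual optimality without a duality gap. We prove that an optimal dual solution exists if, for each player, the partners offering a sufficiently high unit profit have finite total capacity. This holds for every bounded profit matrix, and it is also necessary for all subproblems to have optimal dual solutions. The resulting payoffs lie in the core, and an actual plan pays them out up to an arbitrarily small total shortfall.

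*Journal of Economic Literature Classification:* C71, C61.

*Keywords:* cooperative games, infinite transportation problems, complementary slackness, stable allocations, core.

## 1 Introduction

Shapley and Shubik (1972) showed that the core of a finite assignment game consists of the optimal dual solutions of the assignment problem. Sánchez-Soriano, Llorca, Tijs and Timmer (2000) considered transportation problems with finitely many suppliers, countably many demanders, integer supplies and demands, and bounded profits. Their Theorems 7 and 8 state that there is no duality gap, that the dual optimum is attained, and that dual optima give core elements. The same authors (2002) treated divisible goods, again with finitely many suppliers. Kortanek and Yamasaki (1995) studied duality with two infinite sides and summable supplies and demands. The work closest to ours is Llorca, Sánchez-Soriano, Tijs and Timmer (2004), on assignment games with two countably infinite sides. They find core elements when the value is finite. When it is infinite they use the utopia payoff, which gives each player the most he could hope for and need not be close to anything a plan can pay. The general characterizations of core nonemptiness by Cornet and Pintér (2027) concern games with finite worths.

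For infinite values, equality of the primal and dual values says little, and one asks for complementary slackness instead. This is known under restrictions on the profits or on the number of partners. For profits in $\{0,1\}$ there is the infinite König theorem (Podewski and Steffens (1976) for countable graphs, Aharoni (1984) in general). Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel (2011) extended its countable case to real capacities. Aharoni, Berger, Georgakopoulos and Sprüssel (2008) found strongly maximal matchings in arbitrary graphs whose weights take finitely many rational values, and showed that these need not exist for real weights. Gonczarowski, Kominers and Shorrer (2020) obtained equilibria in infinite trading networks where each agent has finitely many possible trades.

In this paper both sides may be countably infinite, profits are real, every player may have infinitely many profitable partners, and the value may be infinite. We assume only that each player's partners above some profit level have finite total capacity. Exact complementary slackness can then be impossible. We prove that there is nevertheless *one* dual solution whose violation of complementary slackness, *summed over the whole market*, can be made arbitrarily small by the choice of a plan. This contains the two theorems of Sánchez-Soriano et al. (2000), and it replaces the utopia payoff by a core element that can almost be paid out. Our assumption is necessary and sufficient for these conclusions to hold in every subproblem. For integer profits we obtain exact complementary slackness.

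Section 2 introduces the model and shows why limits of finite dual solutions do not suffice. Section 3 uses stable allocations to construct approximate dual solutions. Section 4 turns them into an optimal one and derives the results on games. Section 5 discusses the limits of the results.

## 2 Infinite transportation problems and games

A *transportation problem* $T$ has disjoint sets $P$ of suppliers and $Q$ of demanders. Put $N=P\cup Q$ and $E=P\times Q$. Each player $k\in N$ has a *capacity* $c_k\in(0,\infty)$, which is his supply or demand. Each pair $e=(i,j)\in E$ has a unit profit $t_e=t_{ij}=t_{ji}\in[0,\infty)$. We call $T$ *countable* if $N$ is finite or countably infinite, and we assume this only where stated. A sum of nonnegative terms is the supremum of its finite subsums, and $z(S)$ denotes $\sum_{k\in S}z_k$.

A *plan* is a vector $x\in\mathbb R_+^E$ with
$$x(k):=\sum_{e\ni k}x_e\le c_k\qquad\text{for all }k\in N.$$
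Its profit is $t\cdot x=\sum_e t_ex_e$. This is the *divisible* model. In the *indivisible* model all capacities are integers and plans must be integer. Our results hold in both models unless we say otherwise. An *assignment problem* is an indivisible problem with all capacities equal to 1.

A *price vector*, or dual solution, is a vector $y\in\mathbb R_+^N$ with $y_i+y_j\ge t_{ij}$ for all $(i,j)\in E$. The primal and dual values are
$$v_p(T)=\sup_x\ t\cdot x,\qquad v_d(T)=\inf_y\sum_{k\in N}c_ky_k .$$
We use the finite duality theorem (see Schrijver (2003)): if $N$ is finite and the capacities are nonnegative, then the maximum over real plans and the minimum over price vectors exist and are equal. If the capacities are integers, the maximum is attained by an integer plan.

The *gap* of a plan $x$ and a price vector $y$ is their total violation of complementary slackness,
$$g(x,y)=\sum_{(i,j)\in E}x_{ij}(y_i+y_j-t_{ij})+\sum_{k\in N}y_k\bigl(c_k-x(k)\bigr).$$
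All terms are nonnegative. Rearranging gives the identity
$$\sum_{k\in N}c_ky_k=t\cdot x+g(x,y)\quad\text{in }[0,\infty].\tag{1}$$
We call $y$ *optimal* if $\inf_x g(x,y)=0$, and write $O_d(T)$ for the set of optimal price vectors.

If $v_p(T)<\infty$, then by (1) a price vector is optimal exactly when $\sum_kc_ky_k=v_p(T)$. In that case $O_d(T)\ne\emptyset$ means that there is no duality gap and the dual infimum is attained. If $v_p(T)=\infty$, then all price vectors have infinite objective value, but the gap still distinguishes between them.

For $S\subset N$ let $T_S$ be the restriction of $T$ to $S$. The *transportation game* is given by $w(S)=v_p(T_S)$. Its *core* and its *Owen set* (after Owen (1975)) are
$$C(w)=\{z\in\mathbb R_+^N: z(N)=w(N),\ z(S)\ge w(S)\text{ for all }S\subset N\},$$
$$\operatorname{Owen}(T)=\{(c_ky_k)_{k\in N}: y\in O_d(T)\}.$$
When $w(N)=\infty$, the core contains payoffs that the players cannot earn.

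**Example 1** Let $P=\{1,2,\dots\}$ and $Q=\{1',2',\dots\}$, with unit capacities, $t_{nn'}=1$ for all $n$, and all other profits zero. The vector that pays 100 to every player is in $C(w)$, although each pair $\{n,n'\}$ earns at most 1.

We therefore use a smaller set. Call $z'\in\mathbb R_+^N$ *realizable* if it arises from a plan $x$ by dividing each amount $t_{ij}x_{ij}$ into nonnegative shares for $i$ and $j$, and adding up the shares of each player. The *attainable core* is
$$C^*(T)=\Bigl\{z\in C(w):\ \inf_{z'\text{ realizable}}\ \sum_{k\in N}|z_k-z'_k|=0\Bigr\}.$$
This is in the spirit of the $f$-core of Kaneko and Wooders (1986), except that we add up the errors of all players.

Sánchez-Soriano et al. (2000) obtain their dual optimum from a limit of dual optima of finite problems. For infinite values such a limit need not be optimal. The next example uses a classical graph, also discussed by Aharoni et al. (2008).

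**Example 2** Add to Example 1 a supplier $0$ with capacity 1 and $t_{0n'}=1$ for all $n$. Let $y$ be 1 on $P$ and 0 on $Q$. The subproblem on $\{0,\dots,n\}\cup\{1',\dots,(n+1)'\}$ has value $n+1$, so the restriction of $y$ is optimal for it. However, every plan for $T$ satisfies $1-x_{nn'}\ge x_{0n'}$, and hence
$$g(x,y)=\Bigl(1-\sum_{n\ge1}x_{0n'}\Bigr)+\sum_{n\ge1}(1-x_{nn'})\ge1 .$$

Finally we state our assumption. For $k\in N$ and $L\ge0$, let $D_k(L)$ be the total capacity of the players $l$ on the other side with $t_{kl}\ge L$. The assumption is
$$\text{for every }k\in N\text{ there is an }L\text{ with }D_k(L)<\infty.\tag{F}$$
Condition (F) holds if each row and each column of the profit matrix is bounded; no common bound is needed. For integer capacities it is equivalent to this. It also holds, whatever the profits, if total supply and total demand are finite.

## 3 Stable allocations and approximate prices

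We associate with $T$ a market without side payments, in which a contract specifies two partners and their payoffs per unit. Putting payoffs on a grid and taking a stable matching is an idea of Crawford and Knoer (1981). It yields approximate complementary slackness, as in the auction method of Bertsekas (1988). We give every player his own grid, so that the errors can be made summable.

We first need an infinite version of the stable allocations of Baïou and Balinski (2002). The proof follows the fixed-point method of Adachi (2000) and Fleiner (2003). It uses Tarski's (1955) theorem that an order-preserving map of a complete lattice into itself has a fixed point.

**Lemma 3** *Let $\Gamma$ be a set of contracts, each $\gamma\in\Gamma$ having two parties $i(\gamma)\in P$ and $j(\gamma)\in Q$. For each $k\in N$, let the set $\Gamma_k$ of contracts with party $k$ be well-ordered by $\prec_k$. Then there is a vector $\xi\in\mathbb R_+^\Gamma$, integer if all capacities are integers, such that*

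1. *$\xi(\Gamma_k)\le c_k$ for all $k\in N$, and*
2. *every $\gamma\in\Gamma$ has a party $k$ with $\xi(\{\gamma'\in\Gamma_k:\gamma'\preceq_k\gamma\})=c_k$.*

**Proof.** For $p,q\in\mathbb R_+^\Gamma$ and a contract $\gamma$ with parties $i\in P$ and $j\in Q$, put
$$R_P(q)_\gamma=\Bigl(c_i-\sum_{\gamma'\prec_i\gamma}q_{\gamma'}\Bigr)^+,\qquad R_Q(p)_\gamma=\Bigl(c_j-\sum_{\gamma'\prec_j\gamma}p_{\gamma'}\Bigr)^+,$$
where $(c-\infty)^+=0$. Both maps reverse order. So $R_P\circ R_Q$ is an order-preserving map of the complete lattice $\prod_\gamma[0,c_{i(\gamma)}]$ into itself. For integer capacities, use the integer points of this lattice instead. Let $p$ be a fixed point and $q=R_Q(p)$, so that $p=R_P(q)$. Define $\xi_\gamma=\min\{p_\gamma,q_\gamma\}$.

Fix $i\in P$. We claim that every initial segment $I$ of $\Gamma_i$ satisfies
$$\xi(I)=\min\{c_i,q(I)\}.\tag{2}$$
We use transfinite induction, the empty segment being trivial. If $I$ has a last element $\gamma$, put $\sigma=q(I\setminus\{\gamma\})\in[0,\infty]$. Then
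$$\xi(I)=\min\{c_i,\sigma\}+\min\{(c_i-\sigma)^+,q_\gamma\}=\min\{c_i,\sigma+q_\gamma\}.$$
If $I$ is nonempty and has no last element, every finite subset of $I$ lies in a shorter segment, and (2) follows by taking suprema. In the same way, $\xi(I)=\min\{c_j,p(I)\}$ for initial segments $I$ of $\Gamma_j$ with $j\in Q$. This proves property 1.

Let $\gamma$ have parties $i$ and $j$. If $q_\gamma\ge p_\gamma$, then $p=R_P(q)$ gives $\sum_{\gamma'\preceq_i\gamma}q_{\gamma'}\ge c_i$. By (2), property 2 holds with $k=i$. If $p_\gamma\ge q_\gamma$, the symmetric argument gives it with $k=j$. □

**Theorem 4** *Let $T$ satisfy (F), and let $\varepsilon_k>0$ for each $k\in N$. Then there are a plan $x$ and a price vector $y$ such that*

1. *$y_i+y_j-t_{ij}\le\varepsilon_i+\varepsilon_j$ whenever $x_{ij}>0$, and*
2. *$y_k=\varepsilon_k$ whenever $x(k)<c_k$.*

*Consequently $g(x,y)\le\sum_kc_k\varepsilon_k$.*

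**Proof.** By (F) and dominated convergence, $D_k(L)\to0$ as $L\to\infty$. Choose a positive integer multiple $L_k$ of $\varepsilon_k$ with $D_k(L_k)<c_k$, and let $G_k=\{0,\varepsilon_k,2\varepsilon_k,\dots,L_k\}$. Take
$$\Gamma=\{(i,j,a,b): (i,j)\in E,\ a\in G_i,\ b\in G_j,\ a+b\le t_{ij}\}.$$
The contract $(i,j,a,b)$ has parties $i$ and $j$, and we say that it pays $a$ to $i$ and $b$ to $j$. Order $\Gamma_k$ by decreasing payment to $k$, breaking ties by a fixed well-ordering of $\Gamma$. This is a well-ordering because $G_k$ is finite.

Let $\xi$ be given by Lemma 3, and let $x_{ij}$ be the sum of $\xi_\gamma$ over the contracts between $i$ and $j$. Then $x(k)=\xi(\Gamma_k)$, so $x$ is a plan. Call $\gamma$ *used* if $\xi_\gamma>0$. If $x(k)=c_k$, let $\pi_k$ be the smallest payment to $k$ in a used contract of $\Gamma_k$. Otherwise let $\pi_k=0$.

We have $\pi_k<L_k$. Indeed, if $\pi_k=L_k$, then $x(k)=c_k$ and $k$ trades only with players $l$ for which $t_{kl}\ge L_k$. This gives $c_k\le D_k(L_k)$, contrary to the choice of $L_k$. Hence
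$$y_k:=\pi_k+\varepsilon_k\in G_k .$$

Suppose that $y_i+y_j\le t_{ij}$ for some pair. Then $(i,j,y_i,y_j)$ is a contract. By Lemma 3, one of its parties $k$ has $x(k)=c_k$ and uses only contracts that pay him at least $y_k$. Thus $\pi_k\ge y_k$, a contradiction. So $y$ is a price vector.

If $x_{ij}>0$, some contract $(i,j,a,b)$ is used, and $\pi_i+\pi_j\le a+b\le t_{ij}$. This is property 1. Property 2 holds by definition. Together they give
$$g(x,y)\le\sum_k\varepsilon_kx(k)+\sum_k\varepsilon_k\bigl(c_k-x(k)\bigr)=\sum_kc_k\varepsilon_k.\qquad\square$$

## 4 Countable transportation problems and related games

The prices in Theorem 4 depend on the tolerances $\varepsilon_k$. To obtain a single optimal price vector, we fix one plan and find the best prices for it.

A *finite modification* of a plan $x$ is a plan $x'$ that differs from $x$ in finitely many entries. Only finitely many terms of the gap change, so for every price vector $y$,
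$$g(x,y)=g(x',y)+t\cdot(x'-x).\tag{3}$$
Define the *regret* of $x$ by
$$r(x)=\sup\{t\cdot(x'-x): x'\text{ is a finite modification of }x\}\in[0,\infty].$$
For matchings, zero regret is the strong maximality of Aharoni et al. (2008). It is also the analogue of cyclical monotonicity in optimal transport, where Beiglböck and Schachermayer (2011) likewise evaluate nonintegrable dual solutions along a plan.

**Theorem 5** *Let $x$ be a plan for an arbitrary transportation problem $T$. Then $r(x)\le g(x,y)$ for every price vector $y$. If $r(x)<\infty$, then some price vector satisfies $g(x,y)=r(x)$, and every such price vector is optimal. Hence $O_d(T)\neq\emptyset$ if and only if some plan has finite regret.*

**Proof.** The inequality follows from (3). If $g(x,y)=r(x)<\infty$, then (3) also shows that the infimum of $g(x',y)$ over the finite modifications $x'$ is zero, so $y$ is optimal. It remains to construct such a $y$ when $r:=r(x)$ is finite.

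For finite $F\subset N$ put $E_F=(P\cap F)\times(Q\cap F)$ and
$$g_F(y)=\sum_{(i,j)\in E_F}x_{ij}(y_i+y_j-t_{ij})+\sum_{k\in F}y_k\bigl(c_k-x(k)\bigr).$$
Call a nonnegative vector, defined at least on $F$, *good for $F$* if it satisfies the dual constraints of $E_F$ and $g_F(y)\le r$. Such a vector is good for every subset of $F$.

Consider the finite problem on $F$ with capacities
$$c^F_k=c_k-x(k)+\sum_{e\in E_F,\ e\ni k}x_e .$$
These are integers in the indivisible model. Any plan for this problem, completed by $x$ outside $E_F$, is a finite modification of $x$. So its value is at most $\sum_{e\in E_F}t_ex_e+r$. By finite duality it has a price vector $y$ with
$$\sum_{k\in F}c_k^Fy_k\le\sum_{e\in E_F}t_ex_e+r .$$
This inequality says that $g_F(y)\le r$. Thus a good vector exists for every finite $F$.

Next we bound each coordinate. If $x(k)<c_k$, put $F_k=\{k\}$ and $B_k=r/(c_k-x(k))$. Otherwise choose a pair $e\ni k$ with $x_e>0$, let $F_k$ consist of its two players, and put $B_k=t_e+r/x_e$. In both cases a vector that is good for $F_k$ has $y_k\le B_k$.

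Let $K_F$ be the set of vectors in the compact space $\prod_{k\in N}[0,B_k]$ that are good for $F$. It is closed. It is also nonempty: take a vector that is good for $\bigcup_{k\in F}F_k$, keep its coordinates in $F$, and set all others to zero. Since $K_{F\cup F'}\subset K_F\cap K_{F'}$, the sets $K_F$ have a common point $y$. This is a price vector, and $g(x,y)=\sup_Fg_F(y)\le r$. □

We can now prove the main duality theorem.

**Theorem 6** *Let $T$ be a countable transportation problem satisfying (F). Then $O_d(T)\ne\emptyset$. That is, there is a price vector $y$ such that for every $\varepsilon>0$ some plan $x$ has $g(x,y)<\varepsilon$. In particular,*
$$v_p(T)=\sum_{k\in N}c_ky_k=v_d(T).$$

**Proof.** Since $N$ is countable, we can choose $\varepsilon_k>0$ with $\sum_kc_k\varepsilon_k<\infty$. Theorem 4 gives a plan and a price vector with finite gap. By Theorem 5 this plan has finite regret, and so $O_d(T)\ne\emptyset$. The displayed equalities follow from (1). □

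The zero plan has regret $v_p(T)$. So if $v_p(T)<\infty$, the same conclusion follows from Theorem 5 alone, for player sets of any cardinality. Section 3 is needed for infinite values.

**Theorem 7** *Let $T$ be a transportation problem and let $z\in\operatorname{Owen}(T)$. Then $z\in C^*(T)$. More precisely, $z\in C(w)$, and for every $\varepsilon>0$ there is a realizable $z'\le z$ with*
$$\sum_{k\in N}(z_k-z'_k)<\varepsilon\qquad\text{and}\qquad z'(S)\ge w(S)-\varepsilon\ \text{ for all }S\subset N .$$
*If $T$ is an assignment problem, then $\operatorname{Owen}(T)=C^*(T)$.*

**Proof.** Write $z_k=c_ky_k$ with $y\in O_d(T)$. Applying (1) to $T_S$ gives $z(S)\ge w(S)$. Applying it to $T$, with gaps tending to zero, gives $z(N)\le w(N)$. So $z\in C(w)$.

Take a plan $x$ with $g(x,y)<\varepsilon$. For $e=(i,j)$ choose $\lambda_e\in[0,1]$ with $t_e=\lambda_e(y_i+y_j)$, and give each $k\in\{i,j\}$ the share $\lambda_ey_kx_e$. The resulting realizable vector $z'$ satisfies
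$$z_k-z'_k=y_k\bigl(c_k-x(k)\bigr)+\sum_{e\ni k}(1-\lambda_e)y_kx_e\ge0 .$$
These differences add up to $g(x,y)<\varepsilon$. Hence also $z'(S)\ge z(S)-\varepsilon\ge w(S)-\varepsilon$.

Finally, let $T$ be an assignment problem and $z\in C^*(T)$. The two-player coalitions show that $z$ is a price vector. If $z'$ is realized by a plan $x$, then $z'_i+z'_j=t_{ij}$ for matched pairs and $z'_k=0$ for unmatched players. Therefore $g(x,z)\le\sum_k|z_k-z'_k|$, and $z$ is optimal. □

Condition (F) is exactly what is needed for these results to hold for all coalitions.

**Theorem 8** *For a countable transportation problem $T$ the following are equivalent:*

1. *$T$ satisfies (F);*
2. *$O_d(T_S)\neq\emptyset$ for every nonempty $S\subset N$;*
3. *$C^*(T_S)\neq\emptyset$ for every nonempty $S\subset N$.*

**Proof.** Condition (F) passes to subproblems, so 1 implies 2 by Theorem 6. By Theorem 7, 2 implies 3.

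Assume 3, and suppose that (F) fails. By symmetry we may assume that some supplier $i$ has $D_i(L)=\infty$ for all $L$. Let $S=\{i\}\cup Q$ and $z\in C^*(T_S)$. Choose $z'$, realized by a plan $x$ for $T_S$, with $\sum_{k\in S}|z_k-z'_k|\le1$. Then $z'_j\le t_{ij}x_{ij}$ for all $j\in Q$. Choose a finite $J\subset Q$ with $\sum_{j\in Q\setminus J}x_{ij}\le c_i/2$.

Given $L$, there is a finite $R\subset Q\setminus J$ with $c(R)\ge c_i$ and $t_{ij}\ge L$ for all $j\in R$. The shipments $(x_{ij})_{j\in R}$ leave at least $c_i/2$ units of capacity unused, both at $i$ and in $R$. Shipping $c_i/2$ further units shows that
$$z_i+z(R)\ge w(\{i\}\cup R)\ge\sum_{j\in R}t_{ij}x_{ij}+\frac{Lc_i}2\ge z(R)-1+\frac{Lc_i}2 .$$
This also holds in the indivisible model, because the finite problem has the same value over real and integer plans. Hence $z_i\ge Lc_i/2-1$ for all $L$, which is impossible. □

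For integer profits the gap can be closed completely.

**Corollary 9** *Let $T$ be countable and satisfy (F), and let all $t_{ij}$ be integers. Then $g(x,y)=0$ for some plan $x$ and some integer price vector $y$.*

**Proof.** By Theorems 5 and 6 there are $x^0$ and $\bar y$ with $g(x^0,\bar y)=r(x^0)<\infty$. We apply the usual threshold rounding. For $\theta\in[0,1)$ put
$$y_i^\theta=\lfloor\bar y_i+\theta\rfloor\quad(i\in P),\qquad y_j^\theta=\lceil\bar y_j-\theta\rceil\quad(j\in Q).$$
These are nonnegative integers with $y^\theta_i+y^\theta_j>t_{ij}-1$, so $y^\theta$ is a price vector. As $\int_0^1y_k^\theta\,d\theta=\bar y_k$, termwise integration gives $\int_0^1g(x^0,y^\theta)\,d\theta=r(x^0)$. So some $y=y^\theta$ has $g(x^0,y)\le r(x^0)$, and equality holds by Theorem 5. By (3), every finite modification $x$ of $x^0$ satisfies
$$g(x,y)=r(x^0)-t\cdot(x-x^0)=r(x).$$
In the indivisible model these gaps are integers with infimum zero, and we are done.

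In the divisible model we construct successive finite modifications $x^n$. Given $x^n$, choose a finite modification $x^n+\Delta$ with $t\cdot\Delta\ge r(x^n)/2$. Direct a pair $e$ from $P$ to $Q$ if $\Delta_e>0$, and from $Q$ to $P$ if $\Delta_e<0$. The finite flow $|\Delta|$ decomposes into simple directed cycles and simple directed paths, each path leading from a node with net outflow to a node with net inflow. Thus $\Delta=\sum_m\alpha_m\Delta^m$, where $\alpha_m>0$ and $\Delta^m\in\{0,\pm1\}^E$ is the signed incidence vector of such a path or cycle. Each $\Delta^m_e$ is zero or has the sign of $\Delta_e$, and each $\Delta^m(k)$ is zero or has the sign of $\Delta(k)$. So adding any subcollection of the terms to $x^n$ gives a plan.

Let $x^{n+1}$ be obtained by adding only the terms with $t\cdot\Delta^m>0$. Then $r(x^{n+1})\le r(x^n)/2$. Each added term has $t\cdot\Delta^m\ge1$, so the corresponding $\alpha_m$ sum to at most $r(x^n)$. Hence, for every $k$,
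$$\sum_{e\ni k}|x^{n+1}_e-x^n_e|\le2r(x^n)\le2^{1-n}r(x^0).$$
It follows that $x^n$ converges entrywise to a plan $x$, with $x^n(k)\to x(k)$ for all $k$. By Fatou's lemma, $g(x,y)\le\liminf_ng(x^n,y)=0$. □

For profits in $\{0,1\}$, Corollary 9 recovers the countable König theorem and its version with real capacities due to Aharoni et al. (2011).

## 5 Final remarks

Theorem 6 cannot be strengthened to gap zero, and its countability assumption cannot be dropped.

**Example 10** Take one supplier $0$, demanders $1,2,\dots$, unit capacities, and $t_{0j}=1-1/j$. The value is 1, but every plan earns less than 1. By (1), every gap is positive.

Now take uncountably many disjoint copies of this problem, with zero profits between different copies. Condition (F) holds. Deleting shipments between different copies does not change the gap, which is then a sum of uncountably many positive terms. So every gap is infinite.

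Condition (F) is not necessary for $T$ alone to have an optimal price vector; the exact condition for that is in Theorem 5. For instance, change the profits in Example 2 to $t_{0n'}=t_{nn'}=n$. Then (F) fails at supplier $0$. Yet the plan with $x_{nn'}=1$ has gap zero against the prices $y_{n'}=n$ on $Q$ and $0$ on $P$.

Finally, Theorems 5 and 6 apply to any countable bipartite graph with nonnegative real weights that are bounded at each vertex. For every $\varepsilon>0$ they give a matching that no finite exchange of edges, however large, improves by more than $\varepsilon$. By Example 10 one cannot take $\varepsilon=0$. Unlike the theorem of Aharoni et al. (2008) for finitely many rational weights, this does not cover nonbipartite or uncountable graphs.
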